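# SHARP PRECISION THRESHOLDS FOR TWO-SAMPLE COMPARISONS BASED ON FUNCTIONS OF THE EUCLIDEAN DISTANCE

Claude

*Autonomous unpublished manuscript*

Two $k$-dimensional samples, of $\mathbf X\sim F$ and $\mathbf Y\sim G$, are often compared through the within sample and between sample distributions of a univariate function $h$. Maa, Pearl and Bartoszyński conjectured that equality of these three distributions forces $F=G$, for arbitrary $F$ and $G$, whenever $h(\mathbf x,\mathbf y)=\varphi(|\mathbf x-\mathbf y|)$ is a function of the Euclidean distance. We show that this fails even for a smooth nondecreasing $\varphi$ vanishing only at $0$, and we find the order of precision which restores it. Suppose that the value $\varphi(t)$ determines $t$ with error $O(t^\gamma)$ as $t\downarrow0$. The characterization holds for all $F,G$ and all such nondecreasing $\varphi$ if and only if $\gamma>(k+1)/2$. It holds for all $F,G$ and all such Borel $\varphi$ if and only if $\gamma\ge(k+3)/2$.

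*AMS subject classification.* Primary 62H05.
*Key words and phrases.* Identifiability, interpoint distances, rounding, two-sample problem.

## 1. Introduction.

Many multivariate two-sample procedures, such as those of Biswas and Ghosh (2014) and Montero-Manso and Vilar (2019), look for a violation of

$$h(\mathbf X_1,\mathbf X_2)=_{\mathscr L}h(\mathbf Y_1,\mathbf Y_2)=_{\mathscr L}h(\mathbf X_3,\mathbf Y_3).\tag{1}$$

For nonnegative $h$ vanishing exactly on the diagonal, Maa, Pearl and Bartoszyński (1996) showed that (1) is equivalent to $F=G$ in the discrete case. They obtained the same for square integrable densities satisfying a Lebesgue point condition, when $h$ is also continuous, homogeneous and translation invariant. In their Remark 2 they conjectured the equivalence for all distributions and all functions $h=\varphi(|\mathbf x-\mathbf y|)$ of the Euclidean distance.

Betken, Marjanovic and Proksch (2025) extended the theorem to volume-regular $h$ and to continuous strictly increasing transformations, still under integrability and regularity conditions on densities. For injective $\varphi$ the conjecture is known to be true. It follows from the energy inequality when first moments exist [Baringhaus and Franz (2004), Székely and Rizzo (2013)], and from the use of a Gaussian kernel in general [Gretton et al. (2012)]. These arguments need a positive or conditionally negative definite kernel which can be computed from $h$. They supply no such kernel when, for instance, distances are rounded.

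This paper treats noninjective $\varphi$, with no assumption on $F$ and $G$. In Section 2 we prove the characterization when $\varphi$ resolves small distances precisely enough, disprove the conjecture, and show that our two orders of precision are exact, endpoints included. Section 3 gives the consequences for tests based on binned distances.

## 2. Main result.

Throughout, $\mathbf X_1,\mathbf X_2,\ldots\sim F$ and $\mathbf Y_1,\mathbf Y_2,\ldots\sim G$ are independent random vectors in $\mathbb R^k$, $k\ge1$, and $h(\mathbf x,\mathbf y)=\varphi(|\mathbf x-\mathbf y|)$ with $\varphi:[0,\infty)\to\mathbb R$ Borel. We say that $\varphi$ has *order* $\gamma>0$ if there are $C_0,t_0>0$ such that

$$\varphi(s)=\varphi(t)\ \text{ and }\ s\le t_0\quad\text{imply}\quad|t-s|\le C_0s^\gamma.\tag{2}$$

A function of order $\gamma$ has every smaller order. For a sequence $T$ of numbers $1\ge t_1>t_2>\cdots\to0$, the *rounding* $\varphi_T$ equals $0$ at $0$, $t_n$ on $(t_{n+1},t_n]$, and $2$ on $(t_1,\infty)$. It is nondecreasing, and has order $\gamma$ if $t_n-t_{n+1}=O(t_{n+1}^\gamma)$.

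Put $q=(k-1)/2$. For a finite signed measure $\sigma$ on $\mathbb R^k$, let $\|\sigma\|$ be its total variation, let $\nu_\sigma$ be the image of $\sigma\otimes\sigma$ under $(\mathbf x,\mathbf y)\mapsto|\mathbf x-\mathbf y|$, and let $N_\sigma(t)=\nu_\sigma([0,t])$. Integrable functions are identified with measures. The positive constants $c,C$ may change from line to line.

**THEOREM 1.** *Suppose that either*

(a) *$\varphi$ is nondecreasing and has order $\gamma>(k+1)/2$, or*

(b) *$\varphi$ has order $\gamma\ge(k+3)/2$.*

*Then, for arbitrary distributions $F$ and $G$ on $\mathbb R^k$,* (1) *holds iff $F=G$. In fact, $F=G$ as soon as the law of $h(\mathbf X_3,\mathbf Y_3)$ is the average of the laws of $h(\mathbf X_1,\mathbf X_2)$ and $h(\mathbf Y_1,\mathbf Y_2)$.*

**PROOF.** Only the last assertion needs proof. Let $\sigma=F-G$, $\nu=\nu_\sigma$ and $N=N_\sigma$. The hypothesis says that the image of $\nu$ under $\varphi$ is zero. Set

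$$M(R)=\int_{|\xi|\le R}|\hat\sigma(\xi)|^2\,d\xi .$$

Since $M$ is nondecreasing, it suffices to show that $M(R)\to0$ as $R\to\infty$.

Take a nonzero smooth radial $\chi\ge0$ supported in $|\mathbf x|\le1/2$, and write $\chi*\chi(\mathbf x)=\eta(|\mathbf x|)$. Since $\hat\chi$ is real, and positive for $|\xi|\le1$, Parseval's formula gives

$$c\,r^kM(1/r)\le\int\eta(t/r)\,d\nu(t)=-\frac1r\int_0^r\eta'(t/r)N(t)\,dt.\tag{3}$$

Let $\psi(y)=\inf\varphi^{-1}(\{y\})$ and $\rho=\psi\circ\varphi$. The sets $\{\psi<a\}=\varphi([0,a))$ are analytic, so $\psi$ is universally measurable and $\int\eta(\rho(t)/r)\,d\nu(t)=0$. By (2), $0\le t-\rho(t)\le C_0\rho(t)^\gamma$ whenever $\rho(t)<t_0$. As $\gamma>1$, for small $r$ both $\eta(t/r)$ and $\eta(\rho(t)/r)$ vanish when $t>2r$. Since $\eta$ is Lipschitz, (3) yields

$$M(1/r)\le Cr^{-k-1}\int_{(0,2r]}t^\gamma\,d|\nu|(t)\qquad\text{for small }r.\tag{4}$$

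In particular, with $\alpha=\gamma-q-1>0$,

$$M(R)\le CR^{q+1-\alpha}\qquad\text{for large }R.\tag{5}$$

Summing over dyadic shells, we see that (5) implies

$$\int_{|\xi|>R}|\xi|^{-q-1}|\hat\sigma(\xi)|^2\,d\xi\le CR^{-\alpha}.\tag{6}$$

Let $\Phi(|\xi|)$ be the Fourier transform of the indicator of the unit ball. The standard Bessel function estimates $|\Phi^{(j)}(x)|\le C_j(1+x)^{-q-1}$ give

$$\bigl|\partial_t^j\{t^k\Phi(t|\xi|)\}\bigr|\le Ct^{k-j}(1+t|\xi|)^{j-q-1},\qquad0\le j\le k.\tag{7}$$

We claim that

$$N(t)=(2\pi)^{-k}\int t^k\Phi(t|\xi|)\,|\hat\sigma(\xi)|^2\,d\xi,\qquad t>0.\tag{8}$$

The right side is continuous by (6) and (7). The two sides have the same integral against any $f\in C_c^\infty(0,\infty)$, by Parseval's formula for the test function $\mathbf x\mapsto\int_{|\mathbf x|}^\infty f$. Since $N$ is right continuous, (8) follows. In particular, $\nu$ has no atoms in $(0,\infty)$.

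*Case* (a). For $0<s\le t_0$, the set $\{\varphi\le\varphi(s)\}$ has $\nu$-measure zero. It is an interval starting at $0$ whose right endpoint lies in $[s,s+C_0s^\gamma]$, and this endpoint is therefore a zero of $N$. Consequently, for small $t$ and $g=t^\gamma$, there are $k$ zeros $z_1,\ldots,z_k$ of $N$ in $[t,t+Cg]\subset[t,2t]$, at mutual distances at least $g$.

Suppose that (5) holds for some $\alpha>0$. Write $N=N_1+N_2$ by splitting (8) into the regions $|\xi|\le1/g$ and $|\xi|>1/g$. On $[t,2t]$, estimates (5)–(7) give

$$|N_2|\le Ct^qg^\alpha,\qquad|N_1^{(k)}|\le C(t/g)^qM(1/g)\le Ct^qg^{\alpha-k}.$$

Let $P$ be the polynomial of degree less than $k$ which interpolates $N_1$ at the $z_i$. Since $N_1(z_i)=-N_2(z_i)$, Lagrange's formula gives $|P(t)|\le Ct^qg^\alpha$. The remainder formula gives $|N_1(t)-P(t)|\le Cg^k\sup_{[t,2t]}|N_1^{(k)}|\le Ct^qg^\alpha$. Hence $|N(t)|\le Ct^{q+\gamma\alpha}$ for small $t$.

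By (3), estimate (5) now holds with $\gamma\alpha$ in place of $\alpha$. After finitely many repetitions it holds with $\alpha>q+1$, and so $M(R)\to0$.

*Case* (b). We may take $\gamma=q+2$. Summing (4) over small dyadic $r$, we obtain

$$\sum_rr^qM(1/r)\le C\int_{(0,\infty)}t^{q+2}\sum_{r\ge t/2}r^{-q-2}\,d|\nu|(t)<\infty.$$

Thus $\int|\xi|^{-q}|\hat\sigma(\xi)|^2d\xi<\infty$. By (7) with $j=1$ we may differentiate (8), and $|N'(t)|\le Ct^q$. Substituting $d|\nu|(t)\le Ct^q\,dt$ into (4) gives $M(1/r)\le Cr\to0$. □

**REMARK 1.** Deriving regularity of a distance distribution from energy integrals such as (6) is the method of Falconer (1985) and Mattila and Sjölin (1999). Iterating a decay estimate by means of closely spaced zeros is an idea familiar from Fourier uniqueness problems [Ramos and Sousa (2022)]. Here finite energy is not assumed, but is deduced from (1).

All our counterexamples are assembled by the following lemma.

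**LEMMA 1.** *Let $\sigma_0,\sigma_1,\ldots$ be compactly supported signed measures, not all zero, with $\sum\|\sigma_n\|<\infty$. Put $\nu=\sum\nu_{\sigma_n}$. Suppose that $\varphi$ has a constant value $y_0$ on $(1,\infty)$, and that $\nu(\varphi^{-1}(E))=0$ for every Borel set $E$ not containing $y_0$. Then* (1) *holds for some $F\ne G$. If the $\sigma_n$ have $C^\infty$ densities, then $F$ and $G$ can be chosen with $C^\infty$ densities.*

**PROOF.** Translate $\sigma_n$ into $\{x_1\ge n+2\}$ so that the supports are at mutual distances greater than $1$. Their sum $\sigma$ is nonzero, and $\nu_\sigma=\nu$ on $[0,1]$. Write $\sigma=\mu_+-\mu_-$ with finite nonnegative measures $\mu_\pm$ carried by $\{x_1\ge1\}$. In the smooth case take $\mu_\pm=\sum(v_n\pm\sigma_n)/2$, where $v_n\ge|\sigma_n|$ is smooth, is supported within distance $1$ of the support of $\sigma_n$, and has integral at most $\|\sigma_n\|+2^{-n}$.

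Let a star denote reflection in the origin, and put $F=(\mu_++\mu_-^*)/Z$ and $G=F^*$, where $Z$ is the normalizing constant. The first equality in (1) holds by symmetry. Also $F-G=(\sigma-\sigma^*)/Z\ne0$, and $\nu_{F-G}=2Z^{-2}\nu$ on $[0,1]$. The image of $\nu_{F-G}$ under $\varphi$ therefore vanishes off $\{y_0\}$. Its total mass is zero, so it vanishes identically. This gives the second equality. □

For $\varphi=\varphi_T$, the condition on $\nu$ holds as soon as $N=\sum N_{\sigma_n}$ vanishes on $T$.

**EXAMPLE.** *In every dimension,* (1) *holds for some $F\neq G$ and some nondecreasing $C^\infty$ function $\varphi$ which vanishes exactly at $0$.*

We work on a coordinate axis. Let $d_i=100^{-i}$, and let $\mu_n$ be the law of $\sum_{i>n}D_id_i$, where the $D_i$ are independent and uniform on $\{0,\ldots,9\}$. Put $\sigma_0=\mu_0$ and, for $n\ge1$,

$$\sigma_n=c_n(\delta_0-\delta_{d_n}+\delta_{2d_n}-\delta_{3d_n})*\mu_n,\qquad c_n^2=0.14\,(0.66)^{n-1}.$$

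Let $t\in[1.2d_i,1.8d_i]$ with $i\ge1$, and note that $\mu_n$ is carried by $[0,d_n/11]$. If $n<i$, two points drawn from $\mu_n$ are within $t$ iff their digits agree before place $i$ and differ by at most $1$ at place $i$. This has probability $0.28\cdot10^{n+1-i}$. Further, $N_{\sigma_i}(t)=(4-6)c_i^2$, and $N_{\sigma_n}(t)=0$ for $n>i$. Hence

$$\sum_nN_{\sigma_n}(t)=0.28S_i-2c_i^2,\qquad S_i=10^{1-i}+4\sum_{1\le n<i}c_n^2\,10^{n+1-i}.$$

Since $S_1=1$ and $S_{i+1}=S_i/10+4c_i^2$, we get $S_i=(0.66)^{i-1}$, and the sum is zero.

Choose a smooth $\varphi$ with $\varphi(0)=0$ whose derivative is positive on the intervals $(1.2d_i,1.8d_i)$, $i\geq 1$, and zero elsewhere. For $0<y<\max\varphi$, the set $\{\varphi\le y\}$ is $[0,t]$ with $t$ as above. Thus Lemma 1 applies.

To reach the exponents in Theorem 1 we use thin parallel plates, shaped as in Knapp's example from Fourier restriction theory [see Mattila (2015)]. Write $\mathbf x=(x_1,\mathbf x')$. Fix a smooth $W\ge0$ on $\mathbb R^{k-1}$, supported in $|\mathbf x'|\le1/2$, with $\int W^2=1$. (For $k=1$, $\mathbb R^0$ is a point of mass $1$.) A *profile* is the derivative of order $2k$ of a smooth real function supported in $[-1/2,1/2]$. For a profile $A$, numbers $\varepsilon,\lambda>0$ and $d\in\mathbb R$, define the plate

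$$p_{A,d}(\mathbf x)=\varepsilon^{-1-q}\lambda^{-q/2}A\Bigl(\frac{x_1-d}{\varepsilon}\Bigr)W\Bigl(\frac{\mathbf x'}{\sqrt{\varepsilon\lambda}}\Bigr).$$

It has integral zero, and

$$\|p_{A,d}\|_1\le C\lambda^{q/2},\qquad\|p_{A,d}\|_2^2\le C\varepsilon^{-1-q}.\tag{9}$$

We shall also use the following consequence of the Schwarz inequality:

$$|N_u(t)|\le Ct^k\|u\|_2^2.\tag{10}$$

**LEMMA 2.** *For profiles $A,B$, let $a(s)=\int A(v+s)B(v)\,dv$ and*

$$I(t,d)=\iint_{|\mathbf x-\mathbf y|\le t}p_{A,0}(\mathbf x)\,p_{B,d}(\mathbf y)\,d\mathbf x\,d\mathbf y.$$

(i) *$|I(t,d)|\le Ct^q\bigl(1+\bigl|t-|d|\bigr|/\varepsilon\bigr)^{-k-1}$, with $C$ independent of $t,d,\varepsilon,\lambda$.*

(ii) *As $\varepsilon/t\to0$ and $t/\lambda\to0$, $t^{-q}I(t,t)\to2^q\omega\int_0^1a(s)s^q\,ds$, where $\omega$ is the volume of the unit ball of $\mathbb R^{k-1}$.*

(iii) *As $t/\lambda\to\infty$, $\lambda^{-q}I(t,t)\to\|W\|_1^2\int_0^1a(s)\,ds$, uniformly in $\varepsilon\le t$.*

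*For each of* (ii) *and* (iii) *there are profiles for which the limit equals $1$.*

**PROOF.** Let $b(\mathbf z)=\int W(\mathbf x')W(\mathbf x'+\mathbf z)\,d\mathbf x'$ and $\beta(r)=\int_{|\mathbf z|^2\le r}b(\mathbf z)\,d\mathbf z$. A change of variables gives

$$I(t,d)=\varepsilon^{-q}\int_{-1}^1a(s)H(d-\varepsilon s)\,ds,\qquad H(x)=(\varepsilon\lambda)^q\beta\Bigl(\frac{t^2-x^2}{\varepsilon\lambda}\Bigr).\tag{11}$$

The function $\beta$ is nondecreasing, vanishes for $r<0$ and equals $\|W\|_1^2$ for $r\ge1$. For $r>0$ we have $\beta(r)=r^q\int_{|\mathbf z|\le1}b(\sqrt r\,\mathbf z)\,d\mathbf z$. Hence $\beta(r)\sim\omega r^q$ as $r\downarrow0$, and $|\beta^{(i)}(r)|\le C_ir^{q-i}$ for $r>0$ and $i\ge0$.

Put $D=t-|d|$. If $D<-\varepsilon$, then $I=0$. If $|D|\le2\varepsilon$, then $|H|\le C(t\varepsilon)^q$ in (11), so $|I|\le Ct^q$. If $D>2\varepsilon$ and $|x-d|\le\varepsilon$, then $t^2-x^2$ is comparable to $tD$, and the chain rule gives

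$$|H^{(2k)}(x)|\le C\sum_{i=k}^{2k}t^{2i-2k}(tD)^{q-i}\le Ct^qD^{q-2k}.$$

The moments of $a$ of order less than $2k$ vanish, so Taylor's formula yields $|I|\le Ct^q(\varepsilon/D)^{2k-q}$. As $2k-q\ge k+1$, this proves (i).

For $\varepsilon\le t$, (11) becomes

$$I(t,t)=\lambda^q\int_0^1a(s)\,\beta\bigl((2ts-\varepsilon s^2)/\lambda\bigr)\,ds,$$

and (ii) and (iii) follow by dominated convergence.

Finally, let $p\in\{0,q\}$ and take a nonzero profile $A$. The smooth function $f(v)=\int_0^\infty A(v+s)s^p\,ds$ vanishes for large $v$. It is not identically zero, since for $z>0$

$$\int e^{zv}f(v)\,dv=\Gamma(p+1)z^{-p-1}\int e^{zv}A(v)\,dv.$$

So $f$ is not a polynomial, and $\int_0^\infty a(s)s^p\,ds=\int Bf\ne0$ for some derivative $B$ of order $2k$ of a test function. A common dilation of $A$ and $B$ makes both of them profiles, and we then multiply $B$ by a suitable constant. □

**LEMMA 3.** *There are constants $K\ge3$ and $C$, depending only on $k$, with the following property. If $0<K\varepsilon\le g\le\ell$, then there is $u\in C_c^\infty(\mathbb R^k)$ with $\|u\|_1^2\le C\ell^{q+1}/g$ such that $V(t)=t^{-q}N_u(t)$ satisfies:*

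(i) *$V(t)=0$ for $t\ge7\ell$;*

(ii) *$|V(t)|\le C\min\{1,\ t/\varepsilon,\ \varepsilon/\operatorname{dist}(t,g\mathbb Z)\}$ for $t>0$;*

(iii) *for positive integers $n\equiv1\pmod3$, the number $(-1)^{n-1}V(ng)$ is at least $-1/2$, and is at least $1$ if $ng\le\ell$.*

**PROOF.** Choose $A,B$ so that the limit in Lemma 2(ii) is $1$. Take $\lambda=K\ell$, $J=\lceil\ell/g\rceil$ and

$$u=J^{-1/2}\sum_{j=0}^{J-1}(-1)^j\bigl(p_{A,3jg}+p_{B,(3j+1)g}\bigr).$$

The bound on $\|u\|_1$ follows from (9). The support has diameter at most $7\ell$ and $\int u=0$, which gives (i). The plates are disjoint, so (9) and (10) give $|V(t)|\le C(t/\varepsilon)^{q+1}\le Ct/\varepsilon$ for $t\le\varepsilon$. Each displacement $mg$, $m\in\mathbb Z$, occurs for at most $2J$ ordered pairs of plates. By Lemma 2(i),

$$|V(t)|\le C\sum_{m\ge0}(1+|t-mg|/\varepsilon)^{-2}.$$

Apart from the term with $mg$ nearest to $t$, this sum is $O(\varepsilon^2/g^2)$. This proves (ii).

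Now let $t=ng<7\ell$ with $n=3i+1$. The plates whose centers are at distance $t$ are $p_{A,3jg}$ and $p_{B,(3j+3i+1)g}$. There are $(J-i)_+$ such pairs, each with sign $(-1)^i=(-1)^{n-1}$. Therefore

$$(-1)^{n-1}V(t)=2(1-i/J)_+\,t^{-q}I(t,t)+O(K^{-2}).$$

Here $\varepsilon/t\le1/K$ and $t/\lambda\le7/K$. Fix $K$ so large that $t^{-q}I(t,t)\ge0.9$ and the error is at most $0.2$ in absolute value. Since $i/J\le1/3$ when $t\le\ell$, (iii) follows. □

**THEOREM 2.** *Let $k\ge1$. In each of the following cases there are distributions $F\ne G$ on $\mathbb R^k$, with $C^\infty$ densities, for which* (1) *holds:*

(a) *for some rounding $\varphi=\varphi_T$ of order $(k+1)/2$;*

(b) *given any $0<\gamma<(k+3)/2$, for some nonnegative Borel $\varphi$ of order $\gamma$ which vanishes exactly at $0$.*

*Thus neither range of $\gamma$ in Theorem* 1 *can be enlarged.*

**PROOF.** (a) Let $\gamma=q+1$, and let $L$ be a large integer. Constants $C$ will not depend on $L$. For $j\ge2$ put

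$$\ell_j=49^{-Lj},\qquad g_j=\ell_{j+2}^{\gamma}.$$

Then $g_j/g_{j+1}=7^{(k+1)L}\equiv1\pmod6$. Let *block* $j$ consist of the integers $m$ with $L(j-1)<m\le Lj$. For such $m$ we have $g_j\ge49^{-4\gamma m}$. Hence $\theta=K^{-1}49^{-4\gamma(2\gamma+1)}$, which does not depend on $L$, satisfies

$$K\theta^m\le g_j^{2\gamma+1}.\tag{12}$$

Let $u_m,V_m$ be given by Lemma 3 with $(\varepsilon,g,\ell)=(\theta^m,g_j,\ell_j)$. The ratio $\ell_j^\gamma/g_j$ does not depend on $j$, so the measures $\sigma_m=m^{-3/2}u_m$, $m>L$, have summable norms. The function

$$N(t)=\sum_mN_{\sigma_m}(t)=t^q\sum_mm^{-3}V_m(t)$$

is continuous. We determine its sign at a point $t=ng_j\in(\ell_{j+1},\ell_j]$ with $n\equiv1\pmod3$. Put $s=(-1)^{n-1}$, and note that any integer of the form $t/g_i$ is congruent to $n$ modulo $6$.

By Lemma 3, $sV_m(t)\ge1$ in block $j$, $sV_m(t)\ge-1/2$ in block $j+1$, and $V_m(t)=0$ in later blocks. These blocks together contribute at least $\frac12L(Lj)^{-3}$ to $st^{-q}N(t)$.

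For $m$ in a block $i<j$ there are three possibilities.

- If $t\in g_i\mathbb Z$, then $sV_m(t)\ge1$.
- If $t\notin g_i\mathbb Z$ and $g_i\le2t$, then $\operatorname{dist}(t,g_i\mathbb Z)\ge g_j\ge t^{2\gamma}$, while $\theta^m\le(2t)^{2\gamma+1}$ by (12). So $|V_m(t)|\le Ct$.
- If $g_i>2t$, then $|V_m(t)|\le C\min\{t/\theta^m,\theta^m/t\}$.

The negative contributions of these blocks therefore total at most

$$Ct+C\sum_mm^{-3}\min\{t/\theta^m,\theta^m/t\}\le C\sqrt t+\frac{C}{\log^3(1/t)}\le\frac C{(Lj)^3},$$

where the sum was split according to whether $\theta^m\ge\sqrt t$. For $L$ large enough, then, $sN(t)>0$ at all these points.

It follows that each subinterval of $(\ell_{j+1},\ell_j]$ of length $7g_j$ contains a zero of $N$. Cut each $(\ell_{j+1},\ell_j]$ into intervals with lengths between $7g_j$ and $14g_j$, and select one zero from each. The selected zeros form a sequence $T$ with $t_n-t_{n+1}\le28t_{n+1}^\gamma$, and Lemma 1 applies to $\varphi_T$.

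(b) We may assume that $\gamma>1$. Choose $\delta\in(0,1)$ with $\gamma+2\delta<q+2$. For $j\ge1$ put $\ell_j=2^{-j}$, and let $u_j$ be given by Lemma 3 with parameters $(g_j/K,g_j,\ell_j)$, where $g_j$ is still to be chosen. Set

$$\sigma_j=(g_j\ell_j^{\delta-q-1})^{1/2}u_j,\qquad N_j=N_{\sigma_j}.$$

Then $\|\sigma_j\|\le C\ell_j^{\delta/2}$, the function $N_j$ is smooth on $(0,\infty)$, and

$$|N_j(t)|\le C\ell_j^{-q-1}t^q\min\{g_j,t\}\le C\ell_j^{-q-1}g_j^\delta\,t^{q+1-\delta}.$$

Starting from $g_0=1$, choose $g_j\le\min\{g_{j-1},\ell_j^{\gamma+1}\}$ successively so small that

$$|N_j(t)|\le2^{-j}g_{j-1}^2t^{q+1-\delta}\ \text{ for all }t,\qquad g_j\Bigl(4+9\max_{[\ell_j/4,\ell_j]}\Bigl|\sum_{i<j}N_i''\Bigr|\Bigr)\le4^{-q}.\tag{13}$$

Let $\nu=\sum\nu_{\sigma_j}$ and $N=\sum N_j$. Then $\nu$ has no atoms and $|N(t)|\le t^{q+1-\delta}$.

Consider points $(n-3)g_j$, $ng_j$, $(n+3)g_j$ in $[\ell_j/4,\ell_j]$ with $n\equiv1\pmod3$. By Lemma 3(iii), the second difference of $N_j$ at these points has absolute value at least $4^{1-q}g_j\ell_j^{\delta-1}$. By (13), that of $N-N_j$ has absolute value at most $4^{-q}g_j$. Adding over disjoint triples, we obtain

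$$|\nu|(\Delta)\ge c\,|\Delta|\,\ell_j^{\delta-1}\tag{14}$$

for every interval $\Delta\subset[\ell_j/4,\ell_j]$ of length $|\Delta|\ge20g_j$.

Take $s_1>0$ small, and put $s_{n+1}=s_n-s_n^\gamma\ge s_n/2$ and $\Delta_n=(s_{n+1},s_n]$. Then $s_n\downarrow0$. Applying (14) with $\ell_j/2<s_n\le\ell_j$ gives $|\nu|(\Delta_n)\ge cs_n^{\gamma+\delta-1}$. On the other hand, $|N(s_n)|$ and $|\nu(\Delta_n)|$ are at most $2s_n^{q+1-\delta}$. By the choice of $\delta$, if $s_1$ is small enough then both the positive and the negative part of $\nu$ give $\Delta_n$ mass at least $|N(s_n)|$, for every $n$.

As $\nu$ has no atoms, there is a Borel set $U_n\subset\Delta_n$ with $\nu(U_n)=N(s_n)$. The disjoint sets $E_n=(\Delta_n\setminus U_n)\cup U_{n+1}$ satisfy

$$\nu(E_n)=\{N(s_n)-N(s_{n+1})\}-N(s_n)+N(s_{n+1})=0.$$

They cover $(0,s_2]$, and $E_n\subset[s_n/4,s_n]$ has diameter at most $2s_n^\gamma$. Define $\varphi(0)=0$, $\varphi=s_n$ on $E_n$, and $\varphi=2$ elsewhere. Then $\varphi$ has order $\gamma$, and Lemma 1 applies. □

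The rounding in Theorem 2(a) was specially constructed. For sparser sequences, failure occurs wherever the points are placed.

**THEOREM 3.** *Let $k\ge2$, and let $\varphi_T$ be any rounding with $t_n=o(n^{-2/(k-1)})$. Then* (1) *holds for some $F\ne G$ with $C^\infty$ densities.*

**PROOF.** For $u\in C_c^\infty$ let $Q(u)=(N_u(t_n))_{n\ge1}$. By (10), this sequence is summable. Write $\|v\|=\sum|v_n|$. We claim that for every summable $v$ there is $u\in C_c^\infty$ with

$$\|u\|_1\le C\|v\|^{1/2},\qquad\|Q(u)-v\|\le\tfrac12\|v\|.\tag{15}$$

By homogeneity let $\|v\|=1$. Choose $n_0$ with $\sum_{n>n_0}|v_n|\le1/8$. Take profiles for which the limit in Lemma 2(iii) is $1$, and fix $\lambda$ so small that $|\lambda^{-q}I(t_n,t_n)-1|\le1/8$ for $n\le n_0$ and $\varepsilon\le t_{n_0}$. By (9), the plates $P=\lambda^{-q/2}p$ have $L^1$ norms bounded by a constant $C_1$. With $\kappa^2=1/(8C_1^2)$, set

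$$u=\frac1{2\kappa}P_{A,0}+\kappa\sum_{n\le n_0}v_nP_{B,t_n}.$$

The first bound in (15) is clear. To prove the second, expand $Q(u)$ over pairs of plates.

Each plate has integral zero, and its diameter tends to $0$ with $\varepsilon$. So for small $\varepsilon$, a pair of distinct plates affects at most one coordinate of $Q(u)$. The plates $P_{A,0}$ and $P_{B,t_n}$ contribute $v_n\lambda^{-q}I(t_n,t_n)$ to coordinate $n$, and these contributions together are within $1/4$ of $v$. Pairs of distinct $B$-plates contribute at most $\kappa^2C_1^2=1/8$ in norm.

For a plate paired with itself, (9), (10) and Lemma 2(i) give

$$\|Q(P)\|\le C\lambda^{-q}\varepsilon^q\sum_n\min\{(t_n/\varepsilon)^k,1\}.$$

For any $\zeta>0$ we have $t_n\le\zeta n^{-1/q}$ eventually. As $k>q$, the last sum is at most $C_\zeta+C(\zeta/\varepsilon)^q$. Thus $\|Q(P)\|\to0$ as $\varepsilon\to0$, and (15) follows.

Start with any nonzero $u_0\in C_c^\infty$, and obtain $u_{i+1}$ from (15) with $v=-Q(u_0)-\cdots-Q(u_i)$. The norm of $v$ is at least halved at each step. Hence $\sum\|u_i\|_1<\infty$ and $\sum Q(u_i)=0$, and Lemma 1 applies. □

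**REMARK 2.** For square integrable densities, the argument of Maa, Pearl and Bartoszyński needs only a sequence of radii tending to $0$, and so works for every rounding. Theorems 2(a) and 3 show that square integrability cannot there be replaced by smoothness.

**REMARK 3.** Theorems 1 and 2 determine exactly which orders guarantee the characterization. They do not classify the individual functions $\varphi$ which fail the hypotheses of Theorem 1.

## 3. Application.

Suppose that a simulation records each distance only through its bin, that is, through $\varphi_T$. Generate independent samples of equal size from the three distributions in (1), using fresh points for each comparison. Reject $F=G$ when the largest Kolmogorov distance between the three empirical distribution functions is large. The Dvoretzky–Kiefer–Wolfowitz inequality supplies critical values which hold a given level in the presence of ties and tend to $0$ with increasing sample size. By the Glivenko–Cantelli theorem, the test is consistent whenever (1) fails. When (1) holds, the three samples have the same joint law as under the null pair $(F,F)$, so no test based on them has power above its level.

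Consider the cut points $t_n=n^{-\tau}$, $\tau>0$, for which $\varphi_T$ has order $1+1/\tau$. If $\tau(k-1)<2$, Theorem 1 shows that the test is consistent against every alternative, including singular ones and those without moments. If $\tau(k-1)>2$, Theorem 3 gives an undetectable alternative with smooth densities. The boundary case $\tau(k-1)=2$ of this particular family is not decided here.

More generally, let $k\ge2$ and count the cut points above $r$ as $r\downarrow0$. A count of $O(r^{-b})$ suffices, with suitable placement, for any $b>(k-1)/2$. A count of $o(r^{-(k-1)/2})$ never suffices. In particular, bins of equal width on a logarithmic scale in $(0,1]$ miss some alternatives, however narrow they are. In contrast, the cut points $t_n=1/\log(n+2)$ give a rounding of every order, and hence a test which is consistent against all alternatives in every dimension.
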